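# Intermixed iterations with prescribed coefficients: strong convergence is compatible with a linear rate on strongly convex problems, but exact selection is not

Claude

*Autonomous unpublished manuscript*

## Abstract

The intermixed iteration of Saechou and Kangtunyakarn converges in norm to a distinguished solution, but its errors can be nonsummable on problems that gradient projection solves at a linear rate. We study how much of this loss can be avoided when all coefficients are fixed in advance and every point at which the gradient is evaluated is counted.

We construct an intermixed iteration of this kind that converges strongly on every solvable smooth convex problem in a Hilbert space. Its limit is a solution within any preassigned relative distance $\varepsilon>0$ of the viscosity solution. If the solution is unique and a gradient-projection step contracts towards it by a factor $q$, the asymptotic rate is at most $\sqrt q$, and at most $q$ for a constant anchor. The constants in the construction are very large.

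We then show that $\varepsilon=0$ is impossible. In $\ell^2$, a scheme with prescribed real coefficients that always converges to the minimum-norm solution cannot have error $O(n^{-s})$ with $s>2$ on the simplest strongly convex quadratics. The exponent $2$ is attained.

**MSC:** 47H09; 47J25; 90C25; 90C60

**Keywords:** Intermixed iteration; Constrained convex minimization; Strong convergence; Linear convergence; Lower bound; Split feasibility problem

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. We consider the problem

$$\text{minimize }\{F(x):x\in C\},\tag{1}$$

where $F$ is convex and differentiable and $\nabla F$ is $\frac1L$-inverse strongly monotone on $C$. The solution set $U$ is assumed to be nonempty, and $F^*$ denotes the optimal value. The gradient-projection algorithm (GPA) iterates the nonexpansive mapping

$$T=P_C(I-\lambda\nabla F),\qquad 0<\lambda\le 2/L .$$

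With $\lambda=1/L$, the GPA converges linearly on every strongly convex problem, without being told the modulus. On general problems it may converge only weakly, as Xu [2] deduced from Hundal's example [1]. Simpler examples are now available [3], and the same failure occurs for FISTA [4].

Norm convergence is usually restored by anchoring the iterates to a point [5] or to a contraction $h$ [6]. The limit is then the *viscosity solution* $x^*=P_Uh(x^*)$. In 2015, Yao et al. [7] proposed anchoring two sequences to each other. In 2019, Saechou and Kangtunyakarn [8] applied this idea to two problems of the form (1), with objectives $F_1,F_2$ and solution sets $U_1,U_2$.

**Algorithm 1** ([8]) For contractions $f,g$ and $x_1,y_1\in C$, put

$$\begin{cases}x_{n+1}=(1-\mu_n)x_n+\mu_nP_C\big(\alpha_nf(y_n)+(1-\alpha_n)T^1_nx_n\big),\\ y_{n+1}=(1-\mu_n)y_n+\mu_nP_C\big(\alpha_ng(x_n)+(1-\alpha_n)T^2_ny_n\big).\end{cases}$$

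Here $T_n^i$ is the nonexpansive part of a gradient-projection step for $F_i$. The weights lie in $[0,1]$ and satisfy, among other conditions, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\inf\mu_n>0$.

Theorem 1 of [8] states that these sequences converge strongly to the pair given by $x^*=P_{U_1}f(y^*)$ and $y^*=P_{U_2}g(x^*)$. The linear rate is lost, however. When $C=H$, the first recursion gives

$$\mu_n\alpha_n\|f(y_n)-x_n\|\le\|x_{n+1}-x^*\|+3\|x_n-x^*\| .$$

Hence $\sum\|x_n-x^*\|=\infty$ unless $f(y^*)=x^*$, however well conditioned the problems are. The recent rates for Halpern's iteration under error bounds are likewise powers of $\alpha_n$ [9].

The known remedies use more information. In 2022, Park and Ryu [10] obtained linear rates from anchoring weights that depend on a known contraction factor. He et al. [11] compute the weights from the iterates; see also [12, 13] for adaptive and parameter-free methods. One can also append GPA steps to an anchored iterate and report only the result, but the underlying iteration remains slow.

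We ask what is possible under the rules of Algorithm 1: the coefficients are fixed in advance, and all iterates count. The answer separates the two conclusions of [8]. Strong convergence is compatible with a linear rate on strongly convex problems, whereas convergence to exactly the viscosity solution is not. We have not found either statement in the literature. The first is shown by the following iteration.

**Algorithm 2** Let $h:C\to H$ be an $a$-contraction, $0\le a<1$. Choose an integer $j_0\ge2$ and $x_{j_0},y_{j_0}\in C$, and set $u_{j_0}=h(y_{j_0})$. For $j\ge j_0$, put

$$\eta_j=j^{-4},\qquad m_j=\eta_j^{-3},\qquad \tau_j=L\eta_j^{20},\qquad K_j=3\eta_j^{-14},\qquad N_j=\eta_j^{-15},$$

$$E_j(x,y)=x+m_j(x-y),$$

$$\Phi_j(x,y)=F(x)+F(y)+\frac{\tau_j}2\Big(\|x-u_j\|^2+\|y-u_j\|^2+\eta_j^2\|E_j(x,y)-u_j\|^2\Big).$$

Stage $j$ has three parts.

(A) Starting from $p_0=v_0=(x_j,y_j)$, perform $K_j$ iterations of

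$$\begin{cases}s_k=(1-\theta_k)p_k+\theta_kv_k,\\ v_{k+1}=P_\Omega\big(v_k-(\theta_k\Lambda)^{-1}\nabla\Phi(s_k)\big),\\ p_{k+1}=(1-\theta_k)p_k+\theta_kv_{k+1},\end{cases}\qquad\theta_k=\frac2{k+2},\tag{2}$$

with $\Omega=C\times C$, $\Phi=\Phi_j$ and $\Lambda=2L$.

(B) Starting from $p_{K_j}$, perform $N_j$ iterations of $(x,y)\mapsto(Tx,Ty)$. Call the result $(x_{j+1},y_{j+1})$.

(C) Set $u_{j+1}=E_j(x_{j+1},y_{j+1})+h(y_{j+1})-h(y_j)$.

Each iteration in (A) or (B) uses two gradients and two projections, and all but a vanishing fraction of the iterations are plain GPA steps. The exponents are chosen to keep the estimates short. The algorithm is an existence result and is not proposed for practical use.

The idea is as follows. A linear rate suggests moving the anchor towards the solution. Moving it to the current iterate gives a proximal point method, which can fail to converge strongly [14]. The last term of $\Phi_j$ instead pulls the two sequences in opposite directions. This bounds the displacement of the anchor from both sides and makes it almost orthogonal to $U$. Such a displacement hardly affects the selected solution, yet it can carry the anchor all the way to $U$ when $U$ is a point. The use of two-sided estimates to obtain norm convergence is in the spirit of Bruck's theorem on even functions [15].

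Recursion (2) is the form of Nesterov's method due to Auslender and Teboulle [16]; see also Tseng [17]. Our lower bound uses a polynomial estimate of Nemirovsky [18] and interpolation through conjugate functions, as in [19]. It is related in spirit to the finite-time impossibility results for bilevel problems in [20]. The class of schemes that it covers is the one studied, for a different question, in [21].

Section 3 contains the convergence theorem, the lower bound and the version for two problems. Section 4 treats split feasibility problems, and Section 5 returns to the example of [8].

## 2 Preliminaries

We use the following standard facts.

**Lemma 1** ([22])

(i) *$p=P_Cx$ if and only if $p\in C$ and $\langle x-p,c-p\rangle\le0$ for all $c\in C$.*

(ii) *Let $\varphi$ be continuous and convex on a nonempty closed convex set $V$. The minimizer $Sx$ of $\varphi+\frac12\|\cdot-x\|^2$ over $V$ satisfies $\langle x-Sx,c-Sx\rangle\le\varphi(c)-\varphi(Sx)$ for all $c\in V$, and $S$ is nonexpansive.*

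(iii) *If $\Psi:H\to(-\infty,\infty]$ is proper, lower semicontinuous and $1$-strongly convex, then its conjugate $\Psi^*$ is finite and convex with a $1$-Lipschitz gradient. Moreover, $\nabla\Psi^*(z)=g$ if and only if $z\in\partial\Psi(g)$.*

**Lemma 2** *Let $u\in H$ and $\tau>0$, and let $w$ minimize $G=F+\frac\tau2\|\cdot-u\|^2$ over $C$. For $z\in U$ and $R=\|u-z\|$,*

$$\|w-z\|^2\le\langle u-z,w-z\rangle,\qquad \|w-z\|^2+\|w-u\|^2\le R^2,\qquad F(w)-F^*\le\tfrac\tau2R^2 .$$

*Proof* Optimality and convexity give $\tau\langle w-u,z-w\rangle\ge\langle\nabla F(w),w-z\rangle\ge0$. This yields the first two inequalities. The third follows from $G(w)\le G(z)$. □

**Lemma 3** (cf. [16, 17]) *Let $\Phi$ be convex with a $\Lambda$-Lipschitz gradient on a closed convex set $\Omega$, and let $\bar p$ minimize $\Phi$ over $\Omega$. Run (2) from $p_0=v_0\in\Omega$, and put $D=\|p_0-\bar p\|$. Then, for $k\ge1$,*

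$$\frac{(k+1)^2}4\big(\Phi(p_k)-\Phi(\bar p)\big)+\frac\Lambda2\|v_k-\bar p\|^2\le\frac\Lambda2D^2.\tag{3}$$

*All the points $s_k,v_k,p_k$ lie in $\Omega$ within distance $D$ of $\bar p$. If $\Phi$ is $\tau$-strongly convex, then $\|p_k-\bar p\|\le2\sqrt{\Lambda/\tau}\,D/k$.*

*Proof* Let $l_k$ be the linearization of $\Phi$ at $s_k$. Since $p_{k+1}-s_k=\theta_k(v_{k+1}-v_k)$,

$$\begin{aligned}\Phi(p_{k+1})&\le(1-\theta_k)l_k(p_k)+\theta_k\Big(l_k(v_{k+1})+\tfrac{\Lambda\theta_k}2\|v_{k+1}-v_k\|^2\Big)\\&\le(1-\theta_k)\Phi(p_k)+\theta_k\Phi(\bar p)+\tfrac{\Lambda\theta_k^2}2\big(\|v_k-\bar p\|^2-\|v_{k+1}-\bar p\|^2\big).\end{aligned}$$

The second line uses that $v_{k+1}$ minimizes $l_k+\frac{\Lambda\theta_k}2\|\cdot-v_k\|^2$ over $\Omega$. Subtract $\Phi(\bar p)$ and divide by $\theta_k^2$. Since $\theta_0=1$ and $(1-\theta_k)/\theta_k^2\le1/\theta_{k-1}^2$, induction gives (3).

In particular, $\|v_k-\bar p\|\le D$, and $p_k,s_k$ are convex combinations of $v_0,\dots,v_k$. The last assertion follows from (3) and $\frac\tau2\|p_k-\bar p\|^2\le\Phi(p_k)-\Phi(\bar p)$. □

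**Remark 1** Suppose that $\lambda=1/L$ and $F-F^*\ge\frac\gamma2\operatorname{dist}(\cdot,U)^2$ on $C$. The latter holds, for example, if $F$ is $\gamma$-strongly convex. Then (3) with $k=1$, $\Phi=F$ and $\Lambda=L$ gives

$$\operatorname{dist}(Tx,U)\le(1+\gamma/L)^{-1/2}\operatorname{dist}(x,U),\qquad x\in C.$$

**Lemma 4** (cf. [18]) *For each $N\ge1$, there are finitely many $t_i\in(0,\frac12]$ and weights $\omega_i>0$ with $\sum\omega_i=1$ such that*

$$\sum_i\omega_it_iP(t_i)^2\ge\frac1{8N^2}$$

*for every real polynomial $P$ of degree less than $N$ with $P(0)=1$.*

*Proof* Put $M=2N$. For $1\le i\le2M$, put $\vartheta_i=\frac{(2i-1)\pi}{2M}$ and $\omega_i=\big(2M\sin\frac{\vartheta_i}2\big)^{-2}$. The interpolation formula of M. Riesz [23] states that

$$\psi'(0)=M\sum_i(-1)^{i+1}\omega_i\psi(\vartheta_i)$$

for every trigonometric polynomial $\psi$ of degree at most $M$. The choice $\psi(\vartheta)=\sin M\vartheta$ shows that $\sum\omega_i=1$.

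Now take $\psi(\vartheta)=\sin\vartheta\cdot P(\frac12\sin^2\vartheta)$ and $t_i=\frac12\sin^2\vartheta_i>0$. The Cauchy–Schwarz inequality gives $1\le M^2\sum_i2\omega_it_iP(t_i)^2$. □

## 3 Main results

We first analyze one stage of Algorithm 2. Let $w_j$ minimize $G_j=F+\frac{\tau_j}2\|\cdot-u_j\|^2$ over $C$, and let $(\bar x_j,\bar y_j)$ minimize $\Phi_j$ over $C\times C$. Put

$$d_j=u_j-E_j(\bar x_j,\bar y_j),\qquad e_j=E_j(x_{j+1},y_{j+1})-E_j(\bar x_j,\bar y_j).$$

Thus $d_j$ is the ideal displacement of the anchor, and $e_j$ is the error in carrying it out. By (C),

$$u_l=h(y_l)-b_l,\qquad\text{where }\ b_l=\sum_{j_0\le j<l}(d_j-e_j).\tag{4}$$

**Lemma 5** *Let $z\in U$, $R=\|u_j-z\|$ and $B=\max\{\|x_j-z\|,\|y_j-z\|\}$. With the index $j$ omitted, the following hold.*

(i) *$\|\bar x-w\|\le\eta R$, $\|\bar y-w\|\le\eta R$ and $\|d\|\le R$.*

(ii) *For every $c\in C$,*

$$|\langle d,c-z\rangle|\le\frac\eta\tau\big(F(c)-F^*\big)+\eta\big(\|c-z\|^2+4R^2\big).$$

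(iii) *$\|u-d-z\|\le(1+\eta)R$.*

(iv) *Every pair generated in (A) is within $2B+3R$ of $(\bar x,\bar y)$. The components of every pair generated in (B) are within $\eta^4(2B+7R)$ of $\bar x$ and $\bar y$, respectively. Moreover, $\|e\|\le3\eta(2B+7R)$.*

*Proof* (i) We have $\Phi(\bar x,\bar y)\le\Phi(w,w)$, and $G\ge G(w)+\frac\tau2\|\cdot-w\|^2$ on $C$. Together with Lemma 2, these give

$$\|\bar x-w\|^2+\|\bar y-w\|^2+\eta^2\|d\|^2\le\eta^2\|w-u\|^2\le\eta^2R^2 .$$

(ii) Put $\kappa=\tau\eta^2m=\tau/\eta$ and $\kappa'=\kappa+\tau\eta^2$. The partial gradients of $\Phi$ at $(\bar x,\bar y)$ are

$$\nabla G(\bar x)-\kappa'd\qquad\text{and}\qquad\nabla G(\bar y)+\kappa d.\tag{5}$$

By optimality and the convexity of $G$, for all $c\in C$,

$$\kappa'\langle d,c-\bar x\rangle\le G(c)-G(\bar x),\qquad\kappa\langle d,\bar y-c\rangle\le G(c)-G(\bar y).\tag{6}$$

Take $c=\bar y$ in the first inequality and $c=\bar x$ in the second, and add. Using also (i), we obtain

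$$0\le\langle d,\bar x-\bar y\rangle\le2\eta R^2.\tag{7}$$

Let $\chi(c)=(G(c)-F^*)/\kappa$. Since $G\ge F^*$ on $C$ and $\kappa'\ge\kappa$, (6) implies

$$\langle d,c-\bar x\rangle\le\chi(c),\qquad\langle d,\bar y-c\rangle\le\chi(c).\tag{8}$$

By (7) and (8), $\langle d,c-c'\rangle\le\chi(c)+\chi(c')+2\eta R^2$ for all $c,c'\in C$. Apply this to $(c,z)$ and to $(z,c)$. Assertion (ii) follows because

$$\chi(z)=\tfrac12\eta R^2,\qquad\chi(c)\le\tfrac\eta\tau\big(F(c)-F^*\big)+\eta\big(\|c-z\|^2+R^2\big).$$

(iii) Since $u-d=\bar x+m(\bar x-\bar y)$, (7) and (8) give $\langle d,u-d-z\rangle\ge-\chi(z)$. Hence

$$R^2=\|u-d-z\|^2+2\langle d,u-d-z\rangle+\|d\|^2\ge\|u-d-z\|^2-\eta R^2 .$$

(iv) The function $\Phi$ is $\tau$-strongly convex. Its gradient is Lipschitz with constant at most

$$L+\tau+\tau\eta^2\big((1+m)^2+m^2\big)\le L(1+\eta^{20}+5\eta^{16})\le2L .$$

By (i) and Lemma 2, the distance $D$ from $(x_j,y_j)$ to $(\bar x,\bar y)$ is at most $\sqrt2\,(B+(1+\eta)R)\le2B+3R$. Lemma 3 gives the assertion about (A). It also shows that $p_K=(\tilde x,\tilde y)$ is within $2\sqrt2\,\eta^{-10}D/K\le\eta^4D$ of $(\bar x,\bar y)$.

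By (5), $\bar x=P_C\big(\bar x-\lambda[\nabla F(\bar x)+\tau(\bar x-u)-\kappa'd]\big)$. Therefore

$$\|T\bar x-\bar x\|\le\lambda\|\tau(\bar x-u)-\kappa'd\|\le\lambda\tau\big(1+\eta+\eta^2+\eta^{-1}\big)R\le4\eta^{19}R .$$

As $T$ is nonexpansive, for $i\le N=\eta^{-15}$ we get

$$\|T^i\tilde x-\bar x\|\le\|\tilde x-\bar x\|+i\|T\bar x-\bar x\|\le\eta^4(D+4R)\le\eta^4(2B+7R).$$

The same argument applies to the second component. Finally, $\|e\|\le(1+2m)\eta^4(2B+7R)\le3\eta(2B+7R)$. □

Number the iterations in (A) and (B) consecutively, across all stages, by $n=1,2,\dots$. Let $\operatorname{err}_n(z)$ be the largest distance from $z$ to a component of a pair generated in iteration $n$. In (A), all three pairs $s_k,v_{k+1},p_{k+1}$ are included. Apart from the initial points, $\nabla F$ and $h$ are evaluated only at these components.

**Theorem 1** *Let $F$ be convex and differentiable with $\nabla F$ $\frac1L$-inverse strongly monotone on $C$, and let $U\ne\emptyset$. Let $h:C\to H$ be an $a$-contraction, and let $x^*=P_Uh(x^*)$. Algorithm 2 has the following properties.*

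(i) *There is $\hat x\in U$ such that $\operatorname{err}_n(\hat x)\to0$.*

(ii) *If $0<\varepsilon\le1$ and $j_0\ge1+4000\,\varepsilon^{-2}(1-a)^{-3}$, then $\|\hat x-x^*\|\le\varepsilon\rho$, where*

$$\rho=\max\{\|x_{j_0}-x^*\|,\|y_{j_0}-x^*\|\}+\|h(x^*)-x^*\| .$$

(iii) *Suppose that $U=\{x^*\}$ and $\|Tx-x^*\|\le q\|x-x^*\|$ for all $x\in C$ near $x^*$, where $0<q<1$. Then*

$$\limsup_{n\to\infty}\operatorname{err}_n(x^*)^{1/n}\le\sqrt q .$$

(iv) *Suppose that $h$ is constant, $U$ is an affine set (possibly a point) and $P_Ux_{j_0}=P_Uy_{j_0}=x^*$. If $\operatorname{dist}(Tx,U)\le q\operatorname{dist}(x,U)$ for all $x\in C$ near $x^*$, where $0<q<1$, then*

$$\limsup_{n\to\infty}\operatorname{err}_n(x^*)^{1/n}\le q .$$

*Proof* Put $\delta=\sum_{j\ge j_0}j^{-2}\le1/(j_0-1)$. In proving (i) and (ii), we may assume that

$$\delta\le(1-a)/4000.\tag{9}$$

In (ii), this follows from the hypothesis. For (i), note that from any stage $J$ onward the run coincides with the run started at stage $J$ with the $a$-contraction $h-b_J$. So we may replace $j_0$ by a large $J$.

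Write $B_j=\max\{\|x_j-x^*\|,\|y_j-x^*\|\}$, $R_j=\|u_j-x^*\|$ and $\beta=4\rho/(1-a)$.

*Step 1: bounds.* We prove by induction that

$$B_j\le\beta,\qquad R_j\le4j\beta.\tag{10}$$

Both $B_{j_0}$ and $R_{j_0}$ are at most $\rho$. Assume (10) for $j_0\le j\le l$. For these $j$ we have $2B_j+7R_j\le30j\beta$, so Lemma 5(i) and (iv) give

$$\|e_j\|\le90\beta j^{-3},\qquad\max\{\|x_{j+1}-w_j\|,\|y_{j+1}-w_j\|\}\le34\beta j^{-3}.\tag{11}$$

Let $j<l$, and let $c$ be either $w_l$ or a point of $U$. By Lemma 2,

$$F(c)-F^*\le8\tau_ll^2\beta^2\le8\tau_jj^2\beta^2 .$$

Lemma 5(ii) then gives $|\langle d_j,c-x^*\rangle|\le j^{-2}(72\beta^2+\|c-x^*\|^2)$. Combining this with (11), we obtain

$$|\langle d_j-e_j,c-x^*\rangle|\le120\,j^{-2}\big(\beta^2+\|c-x^*\|^2\big).\tag{12}$$

Let $W=\|w_l-x^*\|$. Since $\|h(y_l)-x^*\|\le a\beta+\rho=\frac{1+3a}4\beta$, Lemma 2, (4) and (12) yield

$$W^2\le\langle u_l-x^*,w_l-x^*\rangle\le\tfrac{1+3a}4\beta W+120\delta(\beta^2+W^2).$$

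If $W>\frac{1+a}2\beta$, the right side is at most $\big(1-\frac{1-a}4+600\delta\big)W^2$. By (9), this is less than $W^2$, a contradiction. Thus

$$\|w_l-x^*\|\le\tfrac{1+a}2\beta.\tag{13}$$

Now (11) gives $B_{l+1}\le\frac{1+a}2\beta+34\delta\beta\le\beta$. By (C) and Lemma 5(iii),

$$R_{l+1}\le(1+\eta_l)R_l+\|e_l\|+a\|y_{l+1}-y_l\|\le4l\beta+94\beta l^{-3}+2\beta\le4(l+1)\beta .$$

This closes the induction, so (10)–(13) hold at all stages.

*Step 2: the candidate limit.* Let $V=\{c\in U:\|c-x^*\|\le\beta\}$. By (12), the series

$$\varphi(c)=\sum_{j\ge j_0}\langle d_j-e_j,c-x^*\rangle$$

converges uniformly on $V$. Hence $\varphi$ is affine and continuous on $V$, with $\varphi(x^*)=0$ and $|\varphi|\le240\delta\beta^2$.

With $S$ as in Lemma 1(ii), the contraction $S\circ h$ has a fixed point $\hat x\in V$. It satisfies

$$\langle h(\hat x)-\hat x,c-\hat x\rangle\le\varphi(c)-\varphi(\hat x),\qquad c\in V.\tag{14}$$

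*Step 3: strong convergence.* Lemma 2 with $z=\hat x$ and (4) give

$$\|w_l-\hat x\|^2\le a\|y_l-\hat x\|\,\|w_l-\hat x\|+\xi_l,\tag{15}$$

where

$$\xi_l=\langle h(\hat x)-\hat x,w_l-\hat x\rangle-\langle b_l,w_l-x^*\rangle+\langle b_l,\hat x-x^*\rangle .$$

By (13), every subsequence of $\{w_l\}$ has a further subsequence that converges weakly to some $c$. Since $F(w_l)-F^*\le8\tau_ll^2\beta^2\to0$, we have $c\in V$.

Along such a subsequence, (12) and dominated convergence for series give $\langle b_l,w_l-x^*\rangle\to\varphi(c)$. Hence, by (14),

$$\xi_l\to\langle h(\hat x)-\hat x,c-\hat x\rangle-\varphi(c)+\varphi(\hat x)\le0 .$$

It follows that $\limsup\xi_l\le0$ along the whole sequence.

Let $\omega=\limsup\|w_l-\hat x\|$. By (11), $\|y_l-w_{l-1}\|\to0$, so (15) gives $\omega^2\le a\omega^2$. Thus $w_l\to\hat x$.

By (10), (11) and Lemma 5(i), the points $x_l,y_l,\bar x_l,\bar y_l$ also converge to $\hat x$. In particular, the distance from $(x_l,y_l)$ to $(\bar x_l,\bar y_l)$ tends to zero. Lemma 3 now shows that all points generated in (A) converge to $\hat x$. Lemma 5(iv) and (10) give the same for (B). This proves (i).

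*Step 4: location of the limit.* Take $c=x^*$ in (14), and add the inequality $\langle h(x^*)-x^*,\hat x-x^*\rangle\le0$. Under the hypothesis of (ii), we obtain

$$(1-a)\|\hat x-x^*\|^2\le-\varphi(\hat x)\le\frac{3840\,\delta\rho^2}{(1-a)^2}\le(1-a)\varepsilon^2\rho^2 .$$

This proves (ii).

*Step 5: the rate for a unique solution.* We return to the original $j_0$ and $h$; condition (9) is no longer needed. Put $X_j=B_j+R_j$.

By Lemmas 2 and 5, every point generated in part (A) of stage $j$ is within $5X_j$ of $x^*$. By (i), for large $j$ each step of part (B) reduces the distance to $x^*$ by the factor $q$. Hence, for large $j$, all points of stage $j$ are within $5X_j$ of $x^*$, and

$$B_{j+1}\le5q^{N_j}X_j .$$

By (C), $R_{j+1}\le(1+2m_j)B_{j+1}+a(B_{j+1}+B_j)$. Therefore, for large $j$,

$$X_{j+1}\le3m_jB_{j+1}+aB_j\le15m_jq^{N_j}X_j+5a\,q^{N_{j-1}}X_{j-1}.\tag{16}$$

Let $n_j$ be the number of the last iteration of stage $j$, and fix $\sigma\in(\sqrt q,1)$. We have $n_{j+1}-n_{j-1}=(2+o(1))N_{j-1}$ and $\log m_j=o(N_{j-1})$. So, for large $j$,

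$$X_{j+1}\le20m_jq^{N_{j-1}}\max\{X_j,X_{j-1}\}\le\sigma^{n_{j+1}-n_{j-1}}\max\{X_j,X_{j-1}\}.$$

Induction gives $X_j=O(\sigma^{n_j})$. Every iteration $n$ of stage $j$ satisfies $n\le n_j$, so $\operatorname{err}_n(x^*)=O(\sigma^n)$. This proves (iii).

*Step 6: the rate for a constant anchor.* Write $U=x^*+Y$, where $Y$ is a closed subspace. Let $x\in C$ and $v\in Y$. The points $(1-t)x+t(x^*+v/t)$ lie in $C$ and tend to $x+v$ as $t\downarrow0$. Hence $x+v\in C$ and $F(x+v)\le F(x)$. Applying this to $x+v$ and $-v$ gives $F(x+v)=F(x)$.

Consequently $\nabla F(x)\perp Y$ for $x\in C$, and $P_Cy-y\perp Y$ for $y\in H$. The initial points and $u_{j_0}$ lie in $x^*+Y^\perp$. By induction, so do all anchors and all generated points. Thus $\hat x=x^*$, and $\operatorname{dist}(x,U)=\|x-x^*\|$ at every generated point $x$.

The argument of Step 5 now gives (16) with $a=0$. For $\sigma\in(q,1)$ and large $j$, it follows that $X_{j+1}\le\sigma^{n_{j+1}-n_j}X_j$. This proves (iv). □

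We next show that the tolerance $\varepsilon$ in Theorem 1(ii) cannot be removed. It suffices to take $C=H=\ell^2$ and $L=1$, with the contractions identically zero and all initial points equal to $0$.

**Definition 1** A *prescribed scheme* is an array of real numbers $(c_{nk})_{1\le k<n}$. On a function $F$, it generates

$$z_n=-\sum_{k<n}c_{nk}\nabla F(z_k),\qquad n\ge1.\tag{17}$$

The scheme is *$\varepsilon$-selective* if, for every convex $F:\ell^2\to\mathbb R$ with a $1$-Lipschitz gradient and $U\neq\emptyset$, the sequence $\{z_n\}$ converges weakly to a point within $\varepsilon\|P_U0\|$ of $P_U0$.

In this setting, Algorithm 1 with $F_1=F_2=F$ and Algorithm 2 both have the form (17), once their gradient evaluations are listed in order. So does any variant with more sequences, inertial terms, restarts or unbounded memory, provided its scalar coefficients are fixed in advance. The signs and sizes of the $c_{nk}$ are unrestricted.

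**Theorem 2** *Let a prescribed scheme be $\varepsilon$-selective, where $\varepsilon\ge0$. Let $0<\gamma\le1$, let $\mathbf e$ be a unit vector, and run the scheme on $F_\gamma(z)=\frac\gamma2\|z-\mathbf e\|^2$. Then $r_n=\sup_{k\ge n}\|z_k-\mathbf e\|$ satisfies*

$$\sum_{n=1}^\infty nr_n\ge\frac1{512\,\gamma\,\varepsilon^2}.$$

*For $\varepsilon=0$, this means that the series diverges.*

*Proof* Assume that the series converges. We construct a problem on which the scheme overlooks the minimum-norm solution.

*Step 1: a quadratic problem.* Define polynomials by $P_n(t)=1-t\sum_{k<n}c_{nk}P_k(t)$. Then $\deg P_n<n$ and $P_n(0)=1$. On a quadratic

$$\Theta(z)=\tfrac12\langle A(z-z^\circ),z-z^\circ\rangle,$$

induction in (17) gives $z_n-z^\circ=-P_n(A)z^\circ$. In particular, $r_n=\sup_{k\ge n}|P_k(\gamma)|$.

For each $j\ge0$, take the nodes and weights of Lemma 4 with $N=2^{j+1}$, and multiply the weights by $128\gamma\,4^jr_{2^j}$. List all these nodes, with repetitions, as $t_1,t_2,\dots$, and write the corresponding weights as $\zeta_1^2,\zeta_2^2,\dots$. Since $r_n$ is nonincreasing,

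$$\|\zeta\|^2=128\gamma\sum_{j\ge0}4^jr_{2^j}\le512\gamma\sum_{n\ge1}nr_n.\tag{18}$$

If $2^j\le n<2^{j+1}$, then Lemma 4 gives

$$\sum_it_iP_n(t_i)^2\zeta_i^2\ge\frac{128\gamma\,4^jr_{2^j}}{8\cdot4^{j+1}}\ge4\gamma|P_n(\gamma)|.\tag{19}$$

Identify $H$ with $\mathbb R\times\ell^2$, and put

$$A=\operatorname{diag}(\gamma,t_1,t_2,\dots),\qquad z^\circ=(1,\zeta),\qquad\tilde z=(0,\zeta).$$

From now on, $\{z_n\}$ is the run on this quadratic $\Theta$, and $g_n=\nabla\Theta(z_n)$.

*Step 2: adding a solution.* Define

$$\Psi(g)=\max\Big\{\Theta^*(g),\ \langle g,\tilde z\rangle+\tfrac12\|g\|^2\Big\},\qquad F=\Psi^* .$$

Both functions in the maximum are lower semicontinuous and vanish at $0$. Both are $1$-strongly convex, the first because $A\le I$. By Lemma 1(iii), $F$ is convex with a $1$-Lipschitz gradient, and $U=\partial\Psi(0)$.

Since $\Psi(g)\ge\langle g,\tilde z\rangle$, we have $\tilde z\in U$. Let $\mathbf e_i$ be the $i$th coordinate vector of the factor $\ell^2$. Then $\Psi(s\mathbf e_i)=s\zeta_i+s^2/(2t_i)$ for all real $s$. Hence every point of $\partial\Psi(0)$ has $i$th coordinate $\zeta_i$. Thus $U\subset\mathbb R\times\{\zeta\}$, and so

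$$P_U0=\tilde z.\tag{20}$$

*Step 3: the scheme does not see the change.* We have $\Theta^*(g_n)=\langle g_n,z^\circ\rangle+\Theta(z_n)$. The first coordinate of $g_n$ is $-\gamma P_n(\gamma)$. Using $\gamma\le1$, $t_i\le\frac12$ and (19), we find

$$\begin{aligned}\Theta^*(g_n)-\langle g_n,\tilde z\rangle-\tfrac12\|g_n\|^2&=\Theta(z_n)-\tfrac12\|g_n\|^2-\gamma P_n(\gamma)\\&\ge\tfrac14\sum_it_iP_n(t_i)^2\zeta_i^2-\gamma P_n(\gamma)\ge0 .\end{aligned}$$

Hence $\Psi(g_n)=\Theta^*(g_n)$. Since $\Psi\ge\Theta^*$ and $z_n\in\partial\Theta^*(g_n)$, it follows that $z_n\in\partial\Psi(g_n)$. That is, $\nabla F(z_n)=g_n$ for all $n$. By (17), the scheme generates the same sequence on $F$ as on $\Theta$.

The first coordinate of $z_n$ is $1-P_n(\gamma)$, which tends to $1$. The weak limit is therefore at distance at least $1$ from $\tilde z$. By $\varepsilon$-selectivity, (20) and (18),

$$1\le\varepsilon^2\|\zeta\|^2\le512\gamma\varepsilon^2\sum_nnr_n .$$

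This is the asserted bound if $\varepsilon>0$, and a contradiction if $\varepsilon=0$. □

**Corollary 1** *Consider the problems and schemes of Definition 1.*

(i) *For every $\varepsilon>0$, some $\varepsilon$-selective scheme converges strongly to a solution of every problem and converges linearly on every strongly convex problem.*

(ii) *No $0$-selective scheme has error $O(n^{-s})$ with $s>2$ on any of the functions $F_\gamma$.*

(iii) *Some $0$-selective scheme converges strongly on every problem and has error $O(n^{-2})$ on every strongly convex problem.*

*Proof* For (i), apply Theorem 1 and Remark 1 with $h=0$ and $\lambda=1$. Here $\rho=2\|P_U0\|$, so the tolerance $\min\{1,\varepsilon/2\}$ suffices. Assertion (ii) follows from Theorem 2.

For (iii), we use the standard continuation of Tikhonov's method. In stage $j\ge1$, perform $2^{j+5}$ iterations of (2), with $\Lambda=2$, on $F+\frac124^{-j}\|\cdot\|^2$. Start the first stage at $0$ and each later stage at the preceding output.

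Let $w_j$ be the minimizer in stage $j$, and let $D_j$ be its distance from the starting point. By Lemma 3, all points of stage $j$ are within $D_j$ of $w_j$, and

$$D_{j+1}\le\tfrac18D_j+\|w_{j+1}-w_j\| .$$

By Lemma 2, $\|w_j\|\le\|P_U0\|$ and all weak cluster points of $\{w_j\}$ lie in $U$. Hence $w_j\to P_U0$ and $D_j\to0$.

If $F$ is $\gamma$-strongly convex with minimizer $x^*$, then $\gamma\|w_j-x^*\|\le\|\nabla F(w_j)\|\le4^{-j}\|x^*\|$. Thus $D_j=O(4^{-j})$. Since $n=O(2^j)$ during stage $j$, the error is $O(n^{-2})$. □

**Corollary 2** *Let $F_1,F_2$ satisfy the assumptions on $F$, with constants $L_1,L_2$ and solution sets $U_1,U_2$. Let $f,g$ be $a$-contractions, and let $x^*=P_{U_1}f(y^*)$ and $y^*=P_{U_2}g(x^*)$. Apply Algorithm 2 on $C\times C$ to*

$$F(x,y)=F_1(x)+F_2(y),\qquad h(x,y)=(f(y),g(x)),\qquad L=\max\{L_1,L_2\}.$$

*Then the iterates converge strongly to a point of $U_1\times U_2$. Assertions (ii)–(iv) of Theorem 1 hold, under their respective hypotheses, with $(x^*,y^*)$ in place of $x^*$.*

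*Proof* In $H\times H$, the gradient of $F$ is $\frac1L$-inverse strongly monotone and $h$ is an $a$-contraction. Moreover, $U=U_1\times U_2$, and $(x^*,y^*)$ is the fixed point of $P_U\circ h$. □

## 4 Application

Let $A_1,A_2:H\to H'$ be nonzero bounded linear operators into a real Hilbert space $H'$, and let $Q\subset H'$ be nonempty, closed and convex. As in [8], we consider two split feasibility problems, with solution sets

$$\Gamma_i=\{x\in C:A_ix\in Q\},\qquad i=1,2 .$$

**Theorem 3** *Assume that $\Gamma_1$ and $\Gamma_2$ are nonempty. Run the iteration of Corollary 2 with $F_i(x)=\frac12\operatorname{dist}(A_ix,Q)^2$, $L=\max_i\|A_i\|^2$ and $\lambda=1/L$.*

(i) *The iterates converge strongly to a point of $\Gamma_1\times\Gamma_2$. With $j_0$ and $\rho$ as in Theorem 1(ii), this point is within $\varepsilon\rho$ of the pair given by $x^*=P_{\Gamma_1}f(y^*)$ and $y^*=P_{\Gamma_2}g(x^*)$.*

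(ii) *Suppose that each $\Gamma_i$ is a single point, and that for some $\nu>0$ we have $\operatorname{dist}(A_ix,Q)\ge\nu\operatorname{dist}(x,\Gamma_i)$ on $C$. Then*

$$\limsup_{n\to\infty}\operatorname{err}_n(x^*,y^*)^{1/n}\le(1+\nu^2/L)^{-1/4}.$$

*Proof* Since $I-P_Q$ is firmly nonexpansive, $\nabla F_i=A_i^*(I-P_Q)A_i$ is $\|A_i\|^{-2}$-inverse strongly monotone. Also $U_i=\Gamma_i$, so (i) follows from Corollary 2. For (ii), use Remark 1 with $\gamma=\nu^2$ and then Theorem 1(iii). □

## 5 Numerical examples

The estimates below are obtained by hand. The stages of Algorithm 2 are too long for a computer run to be informative.

**Example 1** We take the data of [8, Example 1]:

$$C=[-10,10]^2,\qquad F_1(s,t)=2s^2+t,\qquad F_2(s,t)=s-1+t^2,\qquad f=\tfrac13I,\qquad g=\tfrac14I .$$

The unique solutions are $x^*=(0,-10)$ and $y^*=(-10,0)$.

Algorithm 1 is run there with $\alpha_n=\frac1{4n}$ and $\mu_n=\frac{3n+1}{7n}$. The second coordinate of $\alpha_nf(y_n)+(1-\alpha_n)T^1_nx_n$ is at least $-10+\frac{20}3\alpha_n-\|x_n-x^*\|$. Hence

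$$\|x_{n+1}-x^*\|+\|x_n-x^*\|\ge\tfrac{20}3\mu_n\alpha_n\ge\frac5{7n}.$$

This is consistent with [8, Table 1], where the error in that coordinate is still $0.0063$ at $n=400$.

For Corollary 2, take $L=4$ and $\lambda=\frac14$. The two gradient-projection mappings are

$$(s,t)\mapsto\big(0,\max\{t-\tfrac14,-10\}\big),\qquad(s,t)\mapsto\big(\max\{s-\tfrac14,-10\},\tfrac t2\big).$$

Theorem 1(iii) applies with $q=\frac12$, so the error of Algorithm 2 is at most $2^{-n/2+o(n)}$.

**Example 2** The assumption that $U$ is affine cannot be dropped from Theorem 1(iv). Let $C=H=\mathbb R$ and $F(x)=\frac12\max\{1-x,0\}^2$. Take $L=\lambda=1$, $h=0$, $x_{j_0}=y_{j_0}=0$ and $j_0\ge4001$. Then $U=[1,\infty)$ and $T=P_U$.

Here $\beta=8$, and (12) with $c=9$ gives $|u_j|\le1920\delta<\frac12$. Suppose that the iterates converged linearly to $\hat x\ge1$. The sum of the two partial derivatives of $\Phi_j$ at $(x_j,y_j)$ would then be

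$$\tau_j(2+\eta_j^2)(\hat x-u_j)+o(\tau_j)\ge(1-o(1))\tau_j .$$

The first iteration of stage $j$ would change the sum of the two components by at least $(\frac12-o(1))j^{-80}$. Since $n$ is of order $j^{61}$ in stage $j$, this contradicts linear convergence.

## Conclusion

1. Two intermixed sequences with coefficients fixed in advance can converge strongly on every solvable problem of the form (1) and linearly on every strongly convex one. The limit can be placed within any preassigned relative distance of the viscosity solution (Theorem 1).
2. In $\ell^2$, if a prescribed scheme must reach exactly the minimum-norm solution, the best power rate on strongly convex problems is $n^{-2}$ (Theorem 2 and Corollary 1). Thus, for constant anchors, the nonsummable errors of Algorithm 1 can be improved to $O(n^{-2})$, and to no higher power, without changing the limit.
3. The linear rates are proved for unique solutions and, with a constant anchor, for affine solution sets. Algorithm 2 need not converge linearly for other solution sets (Example 2).
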